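\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathcal E}
\newcommand{\LL}{\mathcal L}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Exploiting Hedge in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal play in a zero-sum game with payoffs in $[-1,1]$, repeated $T$ times against an opponent who runs Hedge with learning rate $\eta$. In continuous time this is known to be a convex program. We show that the discrete problem is NP-hard and find its exact threshold of approximation. Let
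$$
\gamma(\eta)=\coth\eta-\frac1\eta+\frac1\eta\log\frac{\sinh\eta}{\eta}.
$$
A plan within $(1+\eps)\gamma(\eta)T$ of the optimum can be found in polynomial time. A plan within $(1-\eps)\gamma(\eta)T$ cannot, unless $\mathrm P=\mathrm{NP}$. This holds for every constant learning rate and for the usual vanishing rates.

For small $\eta$ we also determine the gain of discrete over continuous time. We (i) express it through a control problem for the replicator flow, (ii) find its leading term for games with an interior equilibrium, and (iii) classify the games in which it has order $\eta T$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction.}

Hedge, or the method of multiplicative weights, is the standard algorithm of online learning. It goes back to Littlestone and Warmuth, \cite{LW}, and to Freund and Schapire, \cite{FS97}. In a zero-sum game with value $v$, a learner who has $m$ actions and runs Hedge with rate $\eta$ concedes at most
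$$
Tv+\frac{\log m}{\eta}+\frac{\eta T}{2}
$$
in $T$ rounds. The mixed strategies of Hedge are predictable, so an opponent who knows the algorithm can plan the whole match in advance. How much of the excess over $Tv$ can this opponent collect in a given game, and can the best plan be computed?

Planning against a learner in a general game was posed as a control problem by Deng, Schneider and Sivan in 2019, \cite{DSS}. Assos, Dagan and Rajaraman, \cite{ADR}, proved that in general-sum games the optimum against Hedge is NP-hard to approximate within some constant multiple of $T$. Su and Vlatakis-Gkaragkounis, \cite{SV2}, study further the complexity of pure and mixed plans. Overman, \cite{O}, proved hardness in continuous time when the sum of the two payoff matrices has rank one. Ahmadi, Blum, Chakarov and Dutz, \cite{ABCD}, proved hardness in zero-sum games against empirical risk minimization, which is not a no-regret algorithm.

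For Hedge in zero-sum games the results have gone the other way. Guo and Mu, \cite{GM}, found the optimal play in $2\times2$ games. Assos, Dagan and Daskalakis, \cite{ADD}, showed that in continuous time the optimal payoff $C$ is the value of a convex program. They proved that the discrete optimum lies between $C$ and $C+\eta T/2$, and gave a sufficient condition for a gain of order $\eta T$. Gains of this order in random games were obtained in \cite{SV1}. The interval left by \cite{ADD} is not small: at the usual rate $\eta=\sqrt{2\log m/T}$ its length is half of the entire regret bound. To our knowledge it has remained open whether the optimum can be located in this interval in polynomial time.

We show that it cannot, unless $\mathrm P=\mathrm{NP}$. The sharp length of the interval is $\gamma(\eta)T$, where $\gamma(\eta)=\eta/2-\eta^3/36+\dots$ is the function in the abstract. Our main result, Theorem \ref{main}, says that it is NP-hard to decide whether the optimum lies in the lowest or in the highest $\eps$-fraction of this interval. So the constant plan given by the convex program has the best additive guarantee available to a polynomial time algorithm, up to a factor $1+\eps$. In the hard games the uniform strategies form an equilibrium and $C=Tv$. All the difficulty comes from the discreteness of time.

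We then describe the quantity that is hard to compute. Theorem \ref{control} gives the optimum in every game, up to $o(\eta T)$ as $\eta\to0$ and $T\to\infty$, as the value of a control problem. Theorem \ref{loops} reduces this problem to closed trajectories when the game has an interior equilibrium. Theorem \ref{dich} shows that for small $\eta$ the gain over $C$ is either bounded or of order $\eta T$, and that linear programming tells which.

The idea is the following. One round of Hedge is a piece of a trajectory of the replicator flow, and the opponent's move is the control. The opponent is paid at the start of the piece, before the learner has adapted, and so earns a surplus equal to a weighted integral of the variance of the payoff along the piece. To earn much, the opponent has to steer the learner to distributions with large variance. The accessible distributions lie in an exponential family. We build this family from a graph so that it contains such distributions if the graph has a large independent set, and contains none if all independent sets are small.

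Section 2 treats the discrete game, proves the upper bound and exhibits a periodic play which approaches it. Section 3 introduces the flow, proves the hardness theorem and then studies the control problem.

\section{Discrete time play against Hedge.}

\subsection{The planning problem.}
Let $A$ be an $n\times m$ matrix with entries in $[-1,1]$ and rows $a_1,\dots,a_n$. The optimizer chooses $x$ in the simplex $\Delta_n$, the learner chooses $y\in\Delta_m$, and the learner pays $x^\top Ay$ to the optimizer. The value of the game is $v=\max_x\min_y x^\top Ay$. We call $x$ \emph{maximin} if $A^\top x\ge v\one$, and $y$ \emph{minimax} if $Ay\le v\one$. Inequalities between vectors, and functions of vectors, are understood coordinatewise.

For $z\in\R^m$ put
$$
y(z)_j=\frac{e^{-z_j}}{\sum_{l}e^{-z_l}},\qquad\qquad
\varphi(z)=-\log\Big(\frac1m\sum_{j}e^{-z_j}\Big).
$$
The function $\varphi$ is concave, $\nabla\varphi=y$, $\varphi(0)=0$, and $\varphi(z+c\one)=\varphi(z)+c$. Moreover,
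\begin{equation}\label{phi}
\varphi(z)\le\frac1m\sum_j z_j,\qquad\qquad \min_j z_j\le\varphi(z)\le\min_j z_j+\log m.
\end{equation}

A \emph{plan} is a sequence $x_1,\dots,x_T\in\Delta_n$. It is \emph{pure} if every $x_t$ is a single row. It produces the states
$$
z_0=0,\qquad z_t=z_{t-1}+\eta A^\top x_t,
$$
and in round $t$ Hedge plays $y(z_{t-1})$. The payoff of the plan is
$$
R=\sum_{t=1}^T\ip{A^\top x_t}{y(z_{t-1})}.
$$
The maximum of $R$ over all plans is denoted by $\OPT$. Polynomial time means polynomial in $T$ and in the size of the rational matrix $A$.

\subsection{The surplus of one round.}
For $a\in[-1,1]^m$ define the \emph{surplus}
$$
D(z,a)=\ip{a}{y(z)}-\frac{\varphi(z+\eta a)-\varphi(z)}{\eta}.
$$
In online learning it is called the mixability gap, \cite{REGK}. Summing over the rounds we get
\begin{equation}\label{id}
R=\frac{\varphi(z_T)}{\eta}+\sum_{t=1}^T D(z_{t-1},A^\top x_t).
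\end{equation}
The first term depends only on the average of the $x_t$. Its maximum is
\begin{equation}\label{C}
C=\frac1\eta\max_{x\in\Delta_n}\varphi(\eta T A^\top x),
\end{equation}
which is the continuous time value found in \cite{ADD}. The next lemma is the bound of \cite{ADD} with $\eta/2$ replaced by the smaller number
$$
\gamma(\eta)=\coth\eta-\frac1\eta+\frac1\eta\log\frac{\sinh\eta}{\eta}.
$$
The inequality $D\le\gamma$ is Specht's converse to the inequality of arithmetic and geometric means, \cite{Sp}.

\begin{lem}\label{upper}
We have $0\le D(z,a)\le\gamma(\eta)$. Consequently
$$
C\le\OPT\le C+\gamma(\eta)T,
$$
and the plan which repeats $x$ earns at least $\varphi(\eta TA^\top x)/\eta$.
\end{lem}

\begin{proof}
Let $y=y(z)$ and $\mu=\ip ay$. Then $\eta D=\eta\mu+\log\ip{e^{-\eta a}}{y}$, which is nonnegative by Jensen's inequality. By convexity $e^{-\eta a_j}\le\cosh\eta-a_j\sinh\eta$, so
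$$
\eta D\le\eta\mu+\log(\cosh\eta-\mu\sinh\eta).
$$
The right side is concave in $\mu$. Its derivative vanishes at $\mu=\coth\eta-1/\eta$, where its value is $\eta\gamma(\eta)$. The other claims follow from \eqref{id}.
\end{proof}

\subsection{A periodic play with almost maximal surplus.}\label{rot}
A familiar way to take a surplus from Hedge is to alternate two opposite rows, \cite{GPS,ADD}. For small $\eta$ this gives about $\eta/2$ per round. To approach $\gamma(\eta)$ at every rate we use a longer cycle.

Fix integers $1\le q<k$ and put $v=2q/k-1$. We identify $\Z_k$ with $\{0,\dots,k-1\}$ and write $[\ell]$ for the residue of $\ell$. For $p\in\Z_k$ define two functions on $\Z_k$:
$$
h_p(\ell)=\begin{cases}+1,&[\ell-p]<q,\\-1,&[\ell-p]\ge q,\end{cases}
\qquad\qquad
r_p(\ell)=\frac{2[\ell-p]-k+1}{k}.
$$
The average of $h_p(\ell)$ over $\ell$, or over $p$, is $v$. The average of $r_p$ is zero and $|r_p|<1$. Finally let
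$$
g_\eta(\beta)=2\left(\frac{1-e^{-2\eta\beta}}{1-e^{-2\eta}}-\beta\right),\qquad 0\le\beta\le1.
$$

\begin{lem}\label{cycle}
Consider Hedge with the set of columns $\Z_k$. Then

(i) $r_p+h_p=r_{p+q}+v\one$;

(ii) $D(\eta r_p,h_p)=g_\eta(q/k)$;

(iii) $\max_\beta g_\eta(\beta)=\gamma(\eta)$, and $g_\eta(1/2)=\tanh(\eta/2)$.
\end{lem}

\begin{proof}
(i) If $[\ell-p]<q$, then $[\ell-p-q]=[\ell-p]+k-q$ and $h_p(\ell)-v=2(k-q)/k$. Otherwise $[\ell-p-q]=[\ell-p]-q$ and $h_p(\ell)-v=-2q/k$.

(ii) The vector $r_{p+q}$ is a permutation of $r_p$. By (i), therefore, $\varphi(\eta r_p+\eta h_p)-\varphi(\eta r_p)=\eta v$. The weights $y(\eta r_p)$ are proportional to $e^{-2\eta[\ell-p]/k}$. Summing the geometric progression, we find that the set where $h_p=1$ has mass
$$
P=\frac{1-e^{-2\eta q/k}}{1-e^{-2\eta}}.
$$
Hence $D=2P-1-v=g_\eta(q/k)$.

(iii) The function $g_\eta$ is strictly concave and vanishes at $0$ and $1$. At its critical point $e^{-2\eta\beta}=(1-e^{-2\eta})/(2\eta)$, so that
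$$
2\,\frac{1-e^{-2\eta\beta}}{1-e^{-2\eta}}-1=\coth\eta-\frac1\eta,\qquad
1-2\beta=\frac1\eta\log\frac{\sinh\eta}{\eta}.
$$
The sum of these is $\gamma(\eta)$. Also $g_\eta(1/2)=2/(1+e^{-\eta})-1=\tanh(\eta/2)$.
\end{proof}

\section{Continuous time flow with control.}

We now interpolate the rounds by a flow. This turns the surplus, which compares two states, into an integral of a function of one state.

\subsection{Embedding of a plan into the flow.}
A \emph{control} is a measurable map $x:[0,\tau]\to\Delta_n$. It drives the state by
\begin{equation}\label{flow}
\frac{dz}{ds}=A^\top x(s).
\end{equation}
Unless stated otherwise, $z(0)=0$. If $dz/ds=a$, the distribution $y=y(z(s))$ obeys the replicator equation
\begin{equation}\label{rep}
\frac{dy_j}{ds}=-\big(a_j-\ip ay\big)y_j.
\end{equation}
A plan defines a control on $[0,\tau]$, $\tau=\eta T$, equal to $x_t$ on the $t$-th interval of length $\eta$. Then $z(\eta t)=z_t$ exactly.

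Write $\Var_z(a)$ for the variance of $a$ under $y(z)$. By \eqref{rep},
\begin{equation}\label{der}
\frac{d}{ds}\varphi(z+sa)=\ip{a}{y(z+sa)},\qquad
\frac{d}{ds}\ip{a}{y(z+sa)}=-\Var_{z+sa}(a).
\end{equation}
The exact embedding of multiplicative updates into a flow with control, and the formulas \eqref{der}, are given for boosting by Lykov, Muzychka and Vaninsky, \cite[Sections 3.1, 3.2]{LMV}. The first formula is also the basis of \eqref{C} in \cite{ADD}.

\begin{lem}\label{var}
Let $a\in[-1,1]^m$. Then

(i) $\displaystyle D(z,a)=\int_0^\eta\Big(1-\frac s\eta\Big)\Var_{z+sa}(a)\,ds$;

(ii) $\Var_z(A^\top x)\le\sum_i x_i\Var_z(a_i)\le1$ for $x\in\Delta_n$;

(iii) $|\Var_z(a)-\Var_{z'}(a)|\le2\|z-z'\|_\infty$.
\end{lem}

\begin{proof}
Part (i) is Taylor's formula with integral remainder, together with \eqref{der}. Part (ii) holds because the variance is a nonnegative quadratic form in $a$. For (iii), let $y=y(z+sb)$ and $\mu=\ip ay$. By \eqref{rep},
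$$
\frac d{ds}\Var_{z+sb}(a)=-\sum_j y_j(a_j-\mu)^2\big(b_j-\ip by\big),
$$
and this is at most $2\|b\|_\infty$ in absolute value.
\end{proof}

\subsection{Embedding of a graph into a zero-sum game.}\label{graph}
Let $\Gamma$ be a graph with $d\ge2$ vertices, and let $\alpha(\Gamma)$ be the size of its largest independent set. Call an ordered pair of vertices $(w,w')$ \emph{close} if $w=w'$ or if $w$ and $w'$ are adjacent. The theorem of Motzkin and Straus, \cite{MS}, applied to the complement of $\Gamma$, gives
\begin{equation}\label{ms}
Q(\xi):=\sum_{(w,w')\ \text{close}}\xi_w\xi_{w'}\ \ge\ \frac{1}{\alpha(\Gamma)}\Big(\sum_w\xi_w\Big)^2
\qquad\text{for all }\xi\ge0.
\end{equation}

Take $k,q,v,h_p,r_p$ as in Section \ref{rot}, and an integer $M\ge1$. We define a game. Each column carries a label $(w,w',\ell)$, where $w,w'$ are vertices and $\ell=(\ell_1,\dots,\ell_k)\in\Z_k^k$. There are two separate blocks of columns.
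\begin{itemize}
\item \emph{Sharp} columns. There is one for each ordered pair $(w,w')$ and each $\ell$ with $\ell_1=\dots=\ell_k$.
\item \emph{Blurred} columns. There are $M$ for each close pair $(w,w')$ and each $\ell\in\Z_k^k$.
\end{itemize}
A function $f$ on $\Z_k$ defines a function on the columns by
$$
\bar f(w,w',\ell)=\frac{f(\ell_1)+\dots+f(\ell_k)}{k}.
$$
The average of $\bar f$ over either block is the average of $f$. For a vertex $w$, consider the function which counts the occurrences of $w$ in the first two places of a label. Let $c_w$ be this function minus its average over all columns. Its values lie in an interval of length $2$ containing zero.

The rows of the game are
$$
\bar h_p\quad(p\in\Z_k),\qquad v\one\pm\frac{\bar r_0}{k},\qquad v\one\pm\frac{c_w}{k}\quad(w\text{ a vertex}),\qquad v\one.
$$
Since $|v|\le1-2/k$, all entries lie in $[-1,1]$. Every row and every column has average $v$. So the uniform strategies form an equilibrium, and the value is $v$. By \eqref{phi} every plan has $\varphi(z_T)\le\eta Tv$, with equality for the plan which repeats the row $v\one$. Thus
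$$
C=Tv.
$$

\begin{lem}\label{gap}
Let $\eta>0$, $N=\lceil 2k\log d/\eta\rceil$ and $T_0=2dN+3k$.

(i) If $\alpha(\Gamma)\le M/k$, then for all $T$
$$
\OPT\le Tv+\frac{5}{2k}\,\eta T.
$$

(ii) If $\alpha(\Gamma)\ge2k^kM$ and $T\ge T_0$, then some pure plan has
$$
R\ge Tv+\Big(1-\frac1k\Big)\,g_\eta(q/k)\,(T-T_0).
$$
\end{lem}

\begin{proof}
Every state that the flow can reach has the form
\begin{equation}\label{form}
z(w,w',\ell)=\text{const}+\theta_w+\theta_{w'}+\bar u(\ell),
\end{equation}
where $\theta\in\R^d$ and $u:\Z_k\to\R$. Put $\xi_w=e^{-\theta_w}$ and
$$
F=\sum_{p\in\Z_k}e^{-u(p)},\qquad\qquad \widetilde F=\Big(\sum_{p\in\Z_k}e^{-u(p)/k}\Big)^k.
$$
Expanding the power gives $F\le\widetilde F$, and H\"older's inequality gives $\widetilde F\le k^{k-1}F$. Let $\pi$ be the mass of the sharp block under $y(z)$. Summing $e^{-z}$ over each block, we obtain
\begin{equation}\label{odds}
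\frac{\pi}{1-\pi}=\frac{(\sum_w\xi_w)^2}{M\,Q(\xi)}\cdot\frac{F}{\widetilde F}.
\end{equation}
Conditionally on the sharp block, the common value of the $\ell_\nu$ has law proportional to $e^{-u}$. Conditionally on the blurred block, $\ell_1,\dots,\ell_k$ are independent.

(i) By \eqref{ms} and \eqref{odds}, $\pi\le\alpha(\Gamma)/M\le1/k$ at every state \eqref{form}. On the blurred block $\bar h_p$ is the average of $k$ independent signs, so its conditional variance is at most $1/k$. Let $\mu$ be its conditional mean there. Then
$$
\Var_z(\bar h_p)\le\ip{(\bar h_p-\mu)^2}{y(z)}\le\frac1k+4\pi\le\frac5k.
$$
Each of the other rows takes values in an interval of length $2/k$, so its variance is at most $1/k^2$. By Lemma \ref{var}(ii), every mixture of rows has variance at most $5/k$ at every reachable state. By Lemma \ref{var}(i), every round of every plan has surplus at most $5\eta/(2k)$. Now apply \eqref{id} and $\varphi(z_T)\le\eta Tv$.

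(ii) Let $S$ be an independent set with $|S|\ge2k^kM$. The plan has three phases.
\begin{enumerate}
\item For each $w\notin S$ play $v\one+c_w/k$ for $N$ rounds. Then play $v\one+\bar r_0/k$ for $k$ rounds.
\item Play $\bar h_0,\bar h_q,\bar h_{2q},\dots$ for $T'$ rounds, where $T'$ is a multiple of $k$.
\item Repeat the first phase with the minus signs. Fill the remaining rounds with the row $v\one$.
\end{enumerate}
The first phase takes at most $dN+k$ rounds, so we can choose $T'\ge T-T_0$.

By Lemma \ref{cycle}(i), any $k$ consecutive rows of the second phase sum to $kv\one$. The third phase cancels the nonconstant terms of the first. Hence $z_T=\eta Tv\one$, and by \eqref{id} the difference $R-Tv$ is the sum of the surpluses. They are all nonnegative, so it is enough to estimate those of the second phase.

Throughout this phase, including the times between rounds, $\xi_w=1$ for $w\in S$ and $\xi_w=e^{-\eta N/k}\le d^{-2}$ for $w\notin S$. The only close pairs inside $S$ are the diagonal ones, and the other close pairs contribute at most $1$ in total. Therefore $Q(\xi)\le|S|+1\le2|S|$. By \eqref{odds}, for every $u$,
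$$
\frac\pi{1-\pi}\ge\frac{|S|}{2Mk^{k-1}}\ge k.
$$
So $\pi\ge1-1/k$. By the law of total variance,
$$
\Var_z(\bar h_p)\ge\Big(1-\frac1k\Big)\Var_u(h_p),
$$
where the right side refers to Hedge on the columns $\Z_k$. By Lemma \ref{cycle}(i), the round with the row $\bar h_p$ starts at $u=\eta r_p$, up to a constant. During this round $u=\eta r_p+sh_p$, $0\le s\le\eta$. We apply Lemma \ref{var}(i) in both games and then Lemma \ref{cycle}(ii). The surplus of the round is at least
\[
\Big(1-\frac1k\Big)D(\eta r_p,h_p)=\Big(1-\frac1k\Big)g_\eta(q/k).\qedhere
\]
\end{proof}

\subsection{The threshold of approximation.}
The learning rate is fixed during the match but may depend on its length. We call a sequence $\eta=\eta_T>0$ \emph{admissible} if it has a limit $\eta_\infty\in[0,\infty)$, if $\eta_TT\ge T^c$ for some $c>0$ and all large $T$, and if $\eta_T$ can be computed to any number of digits in time polynomial in $T$ and that number. Positive rational constants are admissible, and so are the rates $T^{-\lambda}$ with rational $0<\lambda<1$.

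We use the following theorem of Feige, Goldwasser, Lov\'asz, Safra and Szegedy, \cite{FGLSS}, and Arora and Safra, \cite{AS}. For every constant $B>1$ it is NP-hard, given a graph $\Gamma$ with $d$ vertices and an integer $1\le\alpha_0\le d$, to distinguish $\alpha(\Gamma)\le\alpha_0$ from $\alpha(\Gamma)\ge B\alpha_0$.

\begin{thm}\label{main}
Fix an admissible learning rate and $0<\eps<1/2$.

(i) A plan with $R\ge\OPT-(1+\eps)\gamma(\eta)T$ can be computed in polynomial time.

(ii) Given $A$, and $T$ in unary, it is NP-hard to distinguish
$$
\OPT\le Tv+\eps\,\gamma(\eta)T\qquad\text{from}\qquad\OPT\ge Tv+(1-\eps)\,\gamma(\eta)T.
$$
This is so even if the uniform strategies form an equilibrium, $C=Tv$, and in the second case the stated payoff is reached by a pure plan.

(iii) If a polynomial time algorithm always returns a plan with $R\ge\OPT-(1-\eps)\gamma(\eta)T$, then $\mathrm P=\mathrm{NP}$.
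\end{thm}

\begin{proof}
(i) This is the algorithm of \cite{ADD}. Solve the concave maximization \eqref{C} to accuracy $\eps\gamma(\eta)T$, repeat the solution in every round, and apply Lemma \ref{upper}.

(ii) We first choose a rational $\beta\in(0,1)$ such that
$$
g_\eta(\beta)\ge(1-\eps/3)\,\gamma(\eta)\qquad\text{for all large }T.
$$
If $\eta_\infty=0$ we take $\beta=1/2$, since $\tanh(\eta/2)/\gamma(\eta)\to1$. If $\eta_\infty>0$ we take $\beta$ near the maximizer of $g_{\eta_\infty}$ and use Lemma \ref{cycle}(iii) and continuity. In both cases $\eta/\gamma(\eta)$ is bounded along the sequence. So there is a constant $k$ such that $q=\beta k$ is an integer and
$$
\frac1k\le\frac\eps3,\qquad\qquad\frac{5\eta}{2k}\le\eps\,\gamma(\eta).
$$

Let $B=2k^{k+1}$, and let $(\Gamma,\alpha_0)$ be an instance of the problem above. Construct the game of Section \ref{graph} with $M=k\alpha_0$. It has $O(d)$ rows, $O(d^3)$ columns and rational entries with $O(\log d)$ digits. Put $T=d^b$, where $b\ge2$ is a fixed integer with $bc\ge2$. All this takes polynomial time. As $d\to\infty$,
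$$
\frac{T_0}{T}\le\frac{4kd\log d}{\eta T}+\frac{2d+3k}{T}\longrightarrow0.
$$
Graphs of bounded size can be treated by exhaustive search, so we may assume that $d$ is large and $T_0/T\le\eps/3$.

If $\alpha(\Gamma)\le\alpha_0=M/k$, Lemma \ref{gap}(i) gives $\OPT\le Tv+\eps\gamma(\eta)T$. If $\alpha(\Gamma)\ge B\alpha_0=2k^kM$, Lemma \ref{gap}(ii) gives a pure plan with
$$
R-Tv\ge(1-\eps/3)^3\gamma(\eta)T\ge(1-\eps)\gamma(\eta)T.
$$

(iii) Run the algorithm on the instances of (ii) with $\eps/3$ in place of $\eps$. Its plan has $R-Tv\le\eps\gamma(\eta)T/3$ in the first case and $R-Tv\ge2\eps\gamma(\eta)T/3$ in the second. The payoff of a given plan can be evaluated to within $1$ in polynomial time, and $\gamma(\eta)T\to\infty$. So the two cases can be distinguished.
\end{proof}

\begin{rem}
By increasing $b$ we can make $n$ and $m$ smaller than any fixed positive power of $T$. With $b\ge4$ the proof applies without change to the tuned rate $\eta=\sqrt{2\log m/T}$. Because the good plan is pure, the hardness also holds when only pure plans are allowed. Finally, changing each entry of $A$ by at most $T^{-2}$ moves each state by at most $\eta/T$ in the maximum norm. It changes $Tv$ and every payoff by $O(1)$, so the gap does not rest on exact coincidences among the entries.
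\end{rem}

\begin{rem}
Keep $A$ as the loss of the learner, but pay the optimizer $1$ on the sharp columns and $0$ on the blurred ones. The bounds on $\pi$ in Lemma \ref{gap} show that the optimum is at most $T/k$ in case (i) and at least $(1-1/k)(T-T_0)$ in case (ii). Thus in general-sum games where the optimizer's payoffs lie in $[0,1]$, it is NP-hard to distinguish an optimum of at most $\eps T$ from one of at least $(1-\eps)T$. This is the $\Omega(T)$ barrier of \cite{ADR} with the best possible constant.
\end{rem}

\subsection{The optimal payoff as a control problem.}
We turn to small $\eta$ and an arbitrary game. Let $\tau=\eta T$. Define the \emph{energy} of a control by
$$
\E(x)=\int_0^\tau\sum_i x_i(s)\Var_{z(s)}(a_i)\,ds,
$$
and put
$$
W=\sup_{x(\cdot)}\left[\frac{\varphi(z(\tau))}{\eta}+\frac{\E(x)}2\right].
$$
The energy uses the average of the variances of the rows, which can exceed the variance of their average. The optimizer collects the difference by switching quickly between pure rows.

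\begin{thm}\label{control}
For all $A$, $\eta$ and $T$,
$$
|\OPT-W|\le5n\eta^2T+n\eta.
$$
\end{thm}

\begin{proof}
The function $1/2-s/\eta$ has integral zero over $[0,\eta]$. Hence parts (i) and (iii) of Lemma \ref{var} give
\begin{equation}\label{half}
\Big|D(z,a)-\frac12\int_0^\eta\Var_{z+sa}(a)\,ds\Big|\le\frac2\eta\int_0^\eta\Big(s-\frac\eta2\Big)^2ds=\frac{\eta^2}6.
\end{equation}
Embed any plan into the flow. By \eqref{id}, \eqref{half} and Lemma \ref{var}(ii), its payoff is at most $W+\eta^2T/6$.

Conversely, take a control $x$. We round it to a plan, as in the chairman assignment problem, \cite{Ti}. For real $t\in[0,T]$ let
$$
X(t)=\frac1\eta\int_0^{\eta t}x(s)\,ds.
$$
The coordinates of $X(t)$ are nondecreasing and sum to $t$. Write $\tilde x$, $\tilde X$, $\tilde z$ for the corresponding objects of the plan under construction.

In round $t\le T-n$ we play a row $i$ with $X_i(t+n-1)-\tilde X_i(t-1)\ge1$. Such a row exists because these $n$ differences sum to $n$. By induction $\tilde X(t)\le X(t+n-1)$ after each of these rounds. In the remaining rounds, at most $n$ of them, we repeat the mixture proportional to the unused part of $X(T)$. Then $\tilde X(T)=X(T)$, and so $\tilde z(\tau)=z(\tau)$.

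For every real $t$, both $X(t)$ and $\tilde X(t)$ lie below $X(\min(t+n,T))$, and each is within $\ell_1$-distance $n$ of it. Therefore
$$
\|\tilde X(t)-X(t)\|_1\le2n,\qquad\qquad\|\tilde z(s)-z(s)\|_\infty\le2n\eta.
$$
Let $V_i(s)=\Var_{z(s)}(a_i)$ and $\tilde V_i(s)=\Var_{\tilde z(s)}(a_i)$. We have
$$
\E(\tilde x)-\E(x)=\int_0^\tau\sum_i\tilde x_i(\tilde V_i-V_i)\,ds+\int_0^\tau\sum_i(\tilde x_i-x_i)V_i\,ds.
$$
By Lemma \ref{var}(iii) the first integral is at most $4n\eta\tau$ in absolute value. In the second we integrate by parts. The boundary terms vanish and each $V_i$ is $2$-Lipschitz, so the same bound holds.

In the pure rounds we use \eqref{half}. In each of the other rounds the surplus is nonnegative and the energy is at most $\eta$. By \eqref{id},
$$
R\ge\frac{\varphi(z(\tau))}\eta+\frac{\E(x)}2-4n\eta\tau-\frac{\eta^2T}6-\frac{n\eta}2.
$$
Since $\eta\tau=\eta^2T$, the theorem follows.
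\end{proof}

From now on we subtract the value of the game and write
$$
b_i=a_i-v\one,\qquad\qquad\zeta(s)=z(s)-sv\one.
$$
Then $d\zeta/ds=\sum_ix_ib_i$, $y(\zeta)=y(z)$ and $\varphi(z(\tau))/\eta=Tv+\varphi(\zeta(\tau))/\eta$.

\subsection{Games with an interior equilibrium.}
Suppose that there are a maximin $x^*$ and a minimax $y^*$ with all coordinates positive. Then $\sum_ix^*_ib_i=0$, and $\ip{b_i}{y^*}=0$ for all $i$. Let $\LL$ be the linear span of the $b_i$, and let $K=\sup_\LL\varphi$. Consider all closed trajectories of the flow $\zeta$ in $\LL$, with any starting point and any positive duration. Define
$$
G(A)=\sup\ \frac{\text{energy of the closed trajectory}}{\text{its duration}}\ \in[0,1].
$$

\begin{thm}\label{loops}
Let $A$ have an interior equilibrium.

(i) If $\eta T$ is large enough, then $C=Tv+K/\eta$.

(ii) If $\eta\to0$ and $\eta T\to\infty$, then
$$
\OPT=Tv+\frac K\eta+\big(G(A)+o(1)\big)\frac{\eta T}2.
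$$

(iii) For $0<\eps<1/2$ it is NP-hard to distinguish $G(A)\le\eps$ from $G(A)\ge1-\eps$.
\end{thm}

\begin{proof}
(i) Since $x^*>0$, the convex hull of the $b_i$ contains a neighborhood of zero in $\LL$. So the flow can move between any $\zeta,\zeta'\in\LL$ in time at most $c_1\|\zeta-\zeta'\|$, and the control $x^*$ holds it at rest. Since $y^*>0$ is orthogonal to $\LL$, every nonzero $\zeta\in\LL$ has a negative coordinate. By \eqref{phi} and compactness of the unit sphere,
\begin{equation}\label{coer}
\varphi(\zeta)\le\log m-c_2\|\zeta\|,\qquad\zeta\in\LL.
\end{equation}
Here $c_1,c_2>0$ depend only on $A$. Thus $K\ge0$ is attained at some $\zeta^\circ\in\LL$, and for large $\tau$ the flow can end at $\zeta^\circ$.

(ii) By Theorem \ref{control} it is enough to prove the formula for $W$. Fix a closed trajectory whose ratio is at least $G(A)-\eps$. Move to it, go around it as many times as possible, move to $\zeta^\circ$ and rest there. Only a bounded time is spent outside the complete turns, so
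$$
W\ge C+(G(A)-\eps)\tau/2-O(1).
$$

Conversely, take any control and let $\zeta=\zeta(\tau)$. Close its trajectory by returning to zero. The definition of $G(A)$ and \eqref{coer} give
$$
\E(x)\le G(A)\tau+c_1\|\zeta\|\le G(A)\tau+\frac{c_1}{c_2}\big(\log m+K-\varphi(\zeta)\big).
$$
The expression maximized in $W$ equals $C-(K-\varphi(\zeta))/\eta+\E(x)/2$, and $K-\varphi(\zeta)\ge0$. For $\eta\le2c_2/c_1$ it is therefore at most $C+G(A)\tau/2+O(1)$.

(iii) The games of Section \ref{graph} have an interior equilibrium and $K=0$. Take $k$ even and $q=k/2$, and let $\eta\to0$, $\eta T\to\infty$ in Lemma \ref{gap}. By (ii), its two cases give $G(A)\le5/k$ and $G(A)\ge1-1/k$. Choose $k\ge5/\eps$, and take $B$ and $M$ as in the proof of Theorem \ref{main}.
\end{proof}

If the learner has two actions, then $\Var_z(a_i)=y_1y_2(A_{i1}-A_{i2})^2$ is largest at $\zeta=0$ for all rows at once. The average control of a closed trajectory is maximin, and every maximin control holds $\zeta$ at rest. Hence
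$$
G(A)=\frac14\max_{x\ \text{maximin}}\sum_ix_i(A_{i1}-A_{i2})^2.
$$

With three actions, resting need not be optimal. In rock--paper--scissors the rows are $e_1-e_2$, $e_2-e_3$, $e_3-e_1$. A trajectory at rest must use the uniform control, and its energy per unit time is at most $2/3$. Now start at $-e_1+\one/3$ and use the three rows in this order for one unit of time each. This trajectory is closed. On each side the mean payoff falls from $(e-1)/(e+2)$ to its negative, so \eqref{der} gives
$$
G(A)\ge\frac{2(e-1)}{e+2}>0.728.
$$
For small $\eta$, blocks of about $1/\eta$ equal moves therefore earn more than quick alternation around any fixed state.

\subsection{The games in which Hedge can be exploited.}
Let $A$ be arbitrary again. Call a row \emph{essential} if some maximin strategy gives it positive weight. Call the game \emph{rigid} if every essential row is itself a maximin strategy. This property can be tested by linear programming.

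\begin{thm}\label{dich}
There are positive constants $\eta_0,c,c'$, depending only on $A$, such that the following holds for $\eta\le\eta_0$.

(i) If $A$ is rigid, then $\OPT\le C+c'$ for all $T$.

(ii) If $A$ is not rigid, then $\OPT\ge C+c\,\eta T$ whenever $\eta T\ge c'\log(1/\eta)$.
\end{thm}

The proof of (ii) passes through the condition on pairs of best responses under which a gain of order $\eta T$ was obtained in \cite{ADD}. Part (i) supplies the converse.

\begin{proof}
By the strict complementarity theorem, \cite{GT}, there are a maximin $x^*$ and a minimax $y^*$ whose supports are
$$
I=\{i:(Ay^*)_i=v\},\qquad\qquad J=\{j:(A^\top x^*)_j=v\}.
$$
Every maximin $x$ is supported on $I$ and has $(A^\top x)_j=v$ for $j\in J$. In particular $I$ is the set of essential rows. Put $f^*=\eta(C-Tv)$. This is the largest possible value of $\varphi(\zeta(\tau))$, and the control $x^*$ shows that $f^*\ge0$.

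(i) Choose $\delta>0$ with $\ip{b_i}{y^*}\le-\delta$ for $i\notin I$. Embed a plan into the flow, and let
$$
f=\varphi(\zeta(\tau)),\qquad\qquad\omega=\int_0^\tau\sum_{i\notin I}x_i(s)\,ds.
$$
By \eqref{phi}, $f\le\log m+\ip{\zeta(\tau)}{y^*}\le\log m-\delta\omega$.

For $i\in I$ rigidity gives $0\le b_i\le2$, and so $\Var_z(a_i)\le2\ip{b_i}{y(z)}$. For $i\notin I$ we have $\Var_z(a_i)\le1\le2\ip{b_i}{y(z)}+5$. Since $\nabla\varphi=y$, integration along the trajectory gives
$$
\E(x)\le2f+5\omega\le2\log m+\frac5\delta(\log m+f^*-f).
$$
By Lemma \ref{var} the total surplus is at most $\E(x)$. For $\eta\le\delta/5$ we conclude from \eqref{id} that
$$
R-C\le-\frac{f^*-f}\eta+\E(x)\le\Big(2+\frac5\delta\Big)\log m.
$$

(ii) Take $i\in I$ such that row $i$ is not maximin. Let $\hat x$ be the last maximin point on the segment from $x^*$ to $e_i$. Then $\hat x_i>0$. Some constraint is tight at $\hat x$ and fails beyond it, so there is a column $j'$ with $(A^\top\hat x)_{j'}=v$ and $A_{ij'}<v$. Since $\ip{a_i}{y^*}=v$, there is also a column $j\in J$ with $A_{ij}\ge v$.

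Under the constant control $\hat x$ we have $\zeta\ge0$ and $\zeta_j=\zeta_{j'}=0$. Both columns therefore keep mass at least $1/m$. The energy per unit time is at least
$$
\hat x_i\,\frac{(A_{ij}-A_{ij'})^2}{m^2}>0.
$$

It remains to end at a nearly optimal state. Let
$$
\varphi_J(\zeta)=-\log\Big(\frac1m\sum_{l\in J}e^{-\zeta_l}\Big)\ge\varphi(\zeta).
$$
The projection to $\R^J$ of the cone generated by the vectors $b_1,\dots,b_n$ is closed and lies in the half-space $\ip\zeta{y^*}\le0$. In this half-space the upper level sets of $\varphi_J$ are bounded, because they bound each coordinate from below and $y^*$ is positive on $J$. So $\varphi_J$ attains its maximum $K_J$ over the cone at some point $\sum_l\lambda_lb_l$ with $\lambda\ge0$. Clearly $f^*\le K_J$.

Let $\tau\ge4\|\lambda\|_1$. Use the control $\hat x$ for time $\tau/2$, then each row $l$ for time $\lambda_l$, and then $x^*$ for the remaining time, which is at least $\tau/4$. On $J$ the final state equals $\sum_l\lambda_lb_l$. Outside $J$ its coordinates are at least $c_3\tau-O(1)$, since $A^\top x^*>v$ there. Hence
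$$
W\ge C+c_4\tau-\frac{c_5e^{-c_3\tau}}{\eta},
$$
where $c_3,c_4,c_5>0$ depend only on $A$. If $\tau\ge c_3^{-1}\log(1/\eta)$, the last term is at most $c_5$. For small $\eta_0$ such a $\tau$ is large, and both $c_5$ and the error $5n\eta\tau+n\eta$ in Theorem \ref{control} are at most $c_4\tau/4$. Thus $\OPT\ge C+c_4\tau/2$.
\end{proof}

\end{document}
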